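\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.25in]{geometry}
\usepackage{enumitem}
\numberwithin{equation}{section}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\bY}{\mathbf{Y}}
\newcommand{\bZ}{\mathbf{Z}}
\newcommand{\bV}{\mathbf{V}}
\newcommand{\bL}{\mathbf{L}}
\newcommand{\bP}{\mathbf{P}}
\newcommand{\bM}{\mathbf{M}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\br}{\mathbf{r}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\pto}{\overset{p}{\rightarrow}}
\newcommand{\dto}{\overset{d}{\rightarrow}}

\begin{document}

\title{\Large A Projection Proof of the Multiple-LATEs-Robust\\ Variance Formula for 2SLS}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
When valid instruments identify different local average treatment effects (LATEs), the moment condition behind two-stage least squares (2SLS) fails and the usual variance formula does not apply. Lee (2018) gave the correct limit distribution and a consistent variance estimator. I prove both results by a shorter route. The limit distribution follows from one line of least squares algebra, which reflects the fact that subtracting a linear function of the instruments from a variable does not change its residual on the instruments. The proof expands no matrix inverse, computes no derivative, and uses the central limit theorem only for the score in the final answer. Both results hold under weaker moment conditions than the original argument uses, and an example shows that finiteness of the variance formula is not by itself enough.
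\end{abstract}

\section{Introduction}

Following Imbens and Angrist (1994), the two-stage least squares (2SLS) estimand is commonly read as a weighted average of local average treatment effects (LATEs). Lee (2018) pointed out what this reading means for standard errors. If the LATEs differ across instruments, no coefficient vector makes the error orthogonal to all the instruments, so 2SLS is a generalized method of moments (GMM) estimator of a misspecified model. His Proposition 1 gives its asymptotic distribution, and his Proposition 2 gives a consistent estimator of the asymptotic variance.

The difficulty is that the sample average of instruments times errors no longer tends to zero. The 2SLS estimator multiplies this average by a sample Jacobian and by the inverse of a sample second moment matrix, and the noise in all three factors matters to first order. Lee centers the factors one at a time, applies a perturbation identity to the inverse, and uses a joint central limit theorem for the three. Hwang, Kang, and Lee (2020) use the same expansion for linear GMM. It specializes the theory of Hall and Inoue (2003), which was preceded for linear models by Maasoumi and Phillips (1982). A second route, taken by Imbens and Angrist (1994) for the case without covariates, stacks the two stages into a just-identified system. It relies on a general limit theorem for such systems (Newey and McFadden, 1994) and requires computing and inverting the Jacobian of the stack. A third route is the delta method, applied to the sample second moments.

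This paper leaves the three factors together. Let $\bX$ hold the regressors, let $\be$ hold the errors at the 2SLS estimand, and let $\bV$ and $\br$ hold the errors from their population projections on the instruments. If $\bP$ is the sample projection on the instruments, then $\bX'(\mathbf{I}-\bP)\be=\bV'(\mathbf{I}-\bP)\br$, that is,
\begin{equation}
\label{key}
\bX'\bP\be=\sum_{i=1}^{n}(X_ie_i-v_ir_i)+\bV'\bP\br .
\end{equation}
The left side is the numerator of the 2SLS estimation error. The summand on the right is exactly Lee's score. The last term is negligible because $v_i$ and $r_i$ are orthogonal to the instruments by construction, whether or not the model is correctly specified. What remains is the central limit theorem for one iid sum.

The ingredients are classical. Writing $\bX'\bP\be$ as $\bX'\be-\bX'(\mathbf{I}-\bP)\be$ is Theil's $k$-class form of 2SLS, and the treatment of $\bV'\bP\br$ is the textbook argument that a covariance of residuals behaves like the covariance of the errors. Splitting the 2SLS numerator into a linear and a quadratic part goes back at least to Nagar (1959). The two closest papers use such a split under treatment effect heterogeneity, for harder problems. Evdokimov and Koles\'{a}r (2018) obtain variance formulas that allow many instruments and covariates. Ding and Yap (2026) study weak instruments; starting from a normal approximation to the reduced form, they separate the 2SLS score into a linear and a quadratic term and note that the first dominates when the signal is strong. I claim no novelty for that idea. The contribution here is to apply it in the form \eqref{key}, before any approximation and without partialling out covariates, so that Lee's result for the whole coefficient vector can be read off directly.

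Section \ref{identity} states the two results. Section \ref{moments} examines which moments they need, and Section \ref{conclusion} concludes. All proofs are in the appendix. The only limit theorems they use are the weak law of large numbers (WLLN) and the central limit theorem (CLT) for iid vectors, the continuous mapping theorem, and Slutsky's theorem.

\section{Projection identity for 2SLS}
\label{identity}

Let $Y_i$ be the outcome, $X_i=(W_i',D_i)'$ the regressors, and $Z_i=(W_i',Z_i^1,\ldots,Z_i^q)'$ the instruments, where the covariates $W_i$ include a constant. The treatment $D_i$ and the instruments may be discrete or continuous. Boldface denotes stacked observations, so that $\bX$ has rows $X_i'$, and $\|\cdot\|$ is the Euclidean norm of a vector or matrix. With $\bP=\bZ(\bZ'\bZ)^{-1}\bZ'$, the 2SLS estimator is
\[
\hat\beta=(\bX'\bP\bX)^{-1}\bX'\bP\bY .
\]

\begin{assumption}
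\label{A1}
The vectors $(Y_i,X_i,Z_i)$ are iid with finite second moments, $Q=E[Z_iZ_i']$ is nonsingular, and $E[Z_iX_i']$ has full column rank.
\end{assumption}

Define the first-stage coefficient, the 2SLS estimand, and its error by
\[
\Pi=Q^{-1}E[Z_iX_i'],\qquad \beta_0=H^{-1}\Pi'E[Z_iY_i],\qquad e_i=Y_i-X_i'\beta_0,
\]
where $H=\Pi'E[Z_iX_i']=\Pi'Q\Pi$. Let $\lambda=Q^{-1}E[Z_ie_i]$, and let
\[
v_i=X_i-\Pi'Z_i,\qquad r_i=e_i-Z_i'\lambda
\]
be the errors from projecting $X_i$ and $e_i$ on $Z_i$. These definitions give
\begin{equation}
\label{orth}
E[Z_iv_i']=0,\qquad E[Z_ir_i]=0,\qquad \Pi'E[Z_ie_i]=0 .
\end{equation}
The vector $\Pi'Z_i$ begins with $W_i$, so the last equation contains $E[e_i]=0$, which is Lee's condition on the coefficients of the covariates.

The usual moment condition is $\lambda=0$. If it holds, $\beta_0$ solves every just-identified subsystem, and all the instrument-specific estimands agree. Different LATEs therefore force $\lambda\neq0$, as Lee observed. Nothing below restricts $\lambda$ or uses the causal interpretation of $\beta_0$.

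In this notation, the score in Lee's Proposition 1 is
\begin{equation}
\label{psi}
\psi_i=\Pi'\big(Z_ie_i-E[Z_ie_i]\big)+\big(X_iZ_i'-E[X_iZ_i']\big)\lambda+\Pi'\big(Q-Z_iZ_i'\big)\lambda ,
\end{equation}
and $\Omega=E[\psi_i\psi_i']$. Lee does not list moment conditions. His proofs apply the CLT to $Z_ie_i$, $Z_iX_i'$, and $Z_iZ_i'$, and the WLLN to products of their entries. This amounts to assuming
\begin{equation}
\label{fourth}
E\big[\|Z_i\|^2\,(Y_i^2+\|X_i\|^2+\|Z_i\|^2)\big]<\infty .
\end{equation}
The following consequence of \eqref{fourth} will be enough.

\begin{assumption}
\label{A2}
$E\|\psi_i\|^2<\infty$, and at least one of $E\|Z_iv_i'\|^2$ and $E\|Z_ir_i\|^2$ is finite.
\end{assumption}

\begin{proposition}[Lee, 2018, Proposition 1]
\label{P1}
Under Assumptions \ref{A1} and \ref{A2}, $\psi_i=X_ie_i-v_ir_i$ and
\[
\sqrt{n}(\hat\beta-\beta_0)\dto N\big(0,\,H^{-1}\Omega H^{-1}\big).
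\]
\end{proposition}

For the variance estimator, let $\hat e_i=Y_i-X_i'\hat\beta$, $\hat\Pi=(\bZ'\bZ)^{-1}\bZ'\bX$, $\hat\lambda=(\bZ'\bZ)^{-1}\bZ'\hat\be$, and $\hat H=\bX'\bP\bX/n$. Let $\hat\psi_i$ be \eqref{psi} with $(e_i,\Pi,\lambda)$ replaced by $(\hat e_i,\hat\Pi,\hat\lambda)$ and expectations replaced by sample averages. Lee's estimator is
\[
\hat\Sigma_{MR}=\hat H^{-1}\Big(\frac1n\sum_{i=1}^n\hat\psi_i\hat\psi_i'\Big)\hat H^{-1}.
\]
Write $\hat v_i=X_i-\hat\Pi'Z_i$ and $\hat r_i=\hat e_i-Z_i'\hat\lambda$.

\begin{proposition}[Lee, 2018, Proposition 2]
\label{P2}
Under Assumption \ref{A1} and \eqref{fourth}, $\hat\psi_i=X_i\hat e_i-\hat v_i\hat r_i$ and $\hat\Sigma_{MR}\pto H^{-1}\Omega H^{-1}$.
\end{proposition}

The conventional variance estimator uses the score $X_i\hat e_i-\hat v_i\hat e_i$. The whole correction thus consists in replacing the second $\hat e_i$ by its residual on the instruments. The proofs of both propositions apply as written to any number of endogenous regressors.

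\begin{remark}[Other weight matrices]
Lee also considers the GMM estimator with weight matrix $(\bL'\bL)^{-1}$. Redefine $\Pi$, $H$, $\beta_0$, $e_i$, and $\lambda$ using $Q=E[L_iL_i']$, assumed nonsingular. Then $G_i=Z_iX_i'-L_iL_i'\Pi$ and $g_i=Z_ie_i-L_iL_i'\lambda$ have mean zero. Substituting $\bZ'\bX=\bL'\bL\Pi+\sum_iG_i$ and then $\bZ'\be=\bL'\bL\lambda+\sum_ig_i$ gives
\[
\bX'\bZ(\bL'\bL)^{-1}\bZ'\be=\sum_i\big(\Pi'Z_ie_i+G_i'\lambda\big)+\Big(\sum_iG_i\Big)'(\bL'\bL)^{-1}\sum_ig_i .
\]
The first summand is \eqref{psi} with $L_iL_i'$ in place of $Z_iZ_i'$. Suppose that $(Y_i,X_i,Z_i,L_i)$ is iid and that $Z_iY_i$, $Z_iX_i'$, and $L_iL_i'$ are square integrable. Then the last term is $O_p(1)$ and asymptotic normality follows as in Proposition \ref{P1}. The proof of Proposition \ref{P2} gives consistency of the variance estimator, with $s_i$ listing the entries of these three arrays.
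\end{remark}

\section{Moments of the Instruments}
\label{moments}

Assumption \ref{A2} is weaker than \eqref{fourth}. For instance, if $\lambda=0$ then $r_i=e_i$, and it follows from the textbook condition $E\|Z_ie_i\|^2<\infty$, with no fourth moments of the instruments. A few more lines show that it also suffices for the variance estimator.

\begin{proposition}
\label{P3}
Under Assumptions \ref{A1} and \ref{A2}, $\hat\Sigma_{MR}\pto H^{-1}\Omega H^{-1}$.
\end{proposition}

Assumption \ref{A1} and the first half of Assumption \ref{A2} make the limit in Proposition \ref{P1} well defined. One may ask whether they are all that is needed. They are not, as the following example shows.

Let $P(D_i>t)=t^{-9/4}$ for $t\geq1$, let $\varepsilon_i$ be an independent fair sign, and set
\begin{equation}
\label{example}
\begin{gathered}
W_i=1,\qquad Y_i=1\{D_i>3\},\\
Z_i^1=1\{2<D_i\leq3\},\qquad Z_i^2=1\{D_i>3\},\qquad Z_i^3=\varepsilon_iD_i .
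\end{gathered}
\end{equation}
This describes an experiment in which $Z_i^3$ is assigned at random, everyone takes the dose $|Z_i^3|$, and the outcome responds once the dose exceeds 3. The instruments are valid. The Wald ratio is zero between the dose ranges $[1,2]$ and $(2,3]$, and positive between $(2,3]$ and $(3,\infty)$.

\begin{proposition}
\label{P4}
For iid draws from \eqref{example}, Assumption \ref{A1} holds and $E\|\psi_i\|^2<\infty$, but $\sqrt n(\hat\beta-\beta_0)$ is not bounded in probability.
\end{proposition}

Some further moment condition must therefore be read into Lee's statement. In the example, the heavy-tailed instrument has zero coefficients in $\Pi$ and $\lambda$, so it leaves $\Omega$ unchanged, but it makes the last term of \eqref{key} dominate.

\section{Conclusion}
\label{conclusion}

The asymptotic distribution of 2SLS with multiple LATEs follows from the identity \eqref{key}, which displays both the score and the exact remainder. The same form of the score shows that the robust variance estimator needs only one regression beyond 2SLS, namely that of the 2SLS residual on the instruments. The argument takes the number of instruments and the distribution of the data as fixed. With many or weak instruments the identity still holds, but its last term can no longer be ignored.

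\appendix
\section*{Appendix}
\section{Proofs of Propositions}

By Assumption \ref{A1} and the WLLN, $\bZ'\bZ/n\pto Q$ and $\hat H\pto H$. Both limits are nonsingular, so the sample inverses exist with probability tending to one. I work on that event.

\subsection*{Proposition \ref{P1}}
\begin{proof}
The three nonrandom terms in \eqref{psi} are $\Pi'E[Z_ie_i]$, $E[X_iZ_i']\lambda$, and $\Pi'Q\lambda$. They are the same vector, which is zero by \eqref{orth}. Hence
\begin{equation}
\label{short}
\psi_i=\Pi'Z_ie_i+(X_i-\Pi'Z_i)Z_i'\lambda=X_ie_i-v_ir_i ,
\end{equation}
and $E[\psi_i]=0$ because each term of \eqref{psi} is centered.

The matrix $\bM=\mathbf{I}-\bP$ is symmetric and annihilates $\bZ$. Since $\bX=\bZ\Pi+\bV$ and $\be=\bZ\lambda+\br$, we have $\bX'\bM\be=\bV'\bM\br$. This is \eqref{key}, and dividing it by $\sqrt n$ gives
\begin{equation}
\label{exact}
\hat H\sqrt n(\hat\beta-\beta_0)=\frac1{\sqrt n}\sum_{i=1}^n\psi_i+\sqrt n\Big(\frac{\bV'\bZ}{n}\Big)\Big(\frac{\bZ'\bZ}{n}\Big)^{-1}\Big(\frac{\bZ'\br}{n}\Big).
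\end{equation}
By \eqref{orth}, $\bV'\bZ/n$ and $\bZ'\br/n$ are averages of iid terms with mean zero, so both are $o_p(1)$. One of them has summands with finite variance and so is $O_p(n^{-1/2})$. The last term of \eqref{exact} is therefore $o_p(1)$. The CLT and Slutsky's theorem finish the proof.
\end{proof}

\subsection*{Proposition \ref{P2}}
\begin{proof}
The 2SLS normal equation is $\hat\Pi'\bZ'\hat\be=0$, so the calculation \eqref{short} holds with hats as well. Let $s_i$ list the entries of $Z_i(Y_i,X_i',Z_i')$. The middle expression in \eqref{short} is linear in $s_i$, with coefficients that are polynomials in $\theta=(\beta_0,\Pi,\lambda)$. Thus $\psi_i=B(\theta)s_i$ and $\hat\psi_i=B(\hat\theta)s_i$ for one continuous matrix function $B$, where $\hat\theta=(\hat\beta,\hat\Pi,\hat\lambda)\pto\theta$ by the WLLN and continuity. Condition \eqref{fourth} says that $E\|s_i\|^2<\infty$, so
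\[
\frac1n\sum_{i=1}^n\hat\psi_i\hat\psi_i'=B(\hat\theta)\Big(\frac1n\sum_{i=1}^ns_is_i'\Big)B(\hat\theta)'\pto B(\theta)E[s_is_i']B(\theta)'=\Omega .
\]
Together with $\hat H\pto H$, this proves the claim.
\end{proof}

\subsection*{Proposition \ref{P3}}
\begin{proof}
Write $\|T\|_n^2=n^{-1}\sum_i\|T_i\|^2$. If $T_i\geq0$ are iid and integrable, then for every $\delta>0$,
\[
P\Big(\max_{i\leq n}T_i>\delta n\Big)\leq\delta^{-1}E\big[T_11\{T_1>\delta n\}\big]\to0,
\]
and hence
\begin{equation}
\label{maxb}
n^{-1}\|T\|_n^2\leq\Big(\frac1n\max_{i\leq n}T_i\Big)\Big(\frac1n\sum_{i=1}^nT_i\Big)\pto0 .
\end{equation}
I use this with $T_i=\|X_i\|^2+\|Z_i\|^2+\|v_i\|^2+r_i^2$.

Let $A=(\bZ'\bZ)^{-1}\bZ'\bV$, $c=(\bZ'\bZ)^{-1}\bZ'\br$, and $b=\hat\beta-\beta_0$. Then $A$ and $c$ are $o_p(1)$ by \eqref{orth}, and $b=O_p(n^{-1/2})$ by Proposition \ref{P1}. From $\hat\bV=\bM\bV$ and $\hat\br=\bM\br-\hat\bV b$ we get $\hat v_i=v_i-A'Z_i$ and $\hat r_i=r_i-Z_i'c-\hat v_i'b$. The identity $\hat\psi_i=X_i\hat e_i-\hat v_i\hat r_i$ is purely algebraic, and it now gives
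\[
\hat\psi_i-\psi_i=v_iZ_i'c+A'Z_ir_i-A'Z_iZ_i'c-(X_iX_i'-\hat v_i\hat v_i')b .
\]
Suppose $E\|Z_iv_i'\|^2<\infty$, so that $A=O_p(n^{-1/2})$. The first term has $\|\cdot\|_n$-norm at most $\|c\|\,\|Zv'\|_n=o_p(1)$. The other three are bounded by $T_i$ times an $O_p(n^{-1/2})$ factor that does not depend on $i$, so their $\|\cdot\|_n$-norms are $o_p(1)$ by \eqref{maxb}. If instead $E\|Z_ir_i\|^2<\infty$, then $c=O_p(n^{-1/2})$, and the same reasoning applies with the first two terms exchanged. In both cases $\|\hat\psi-\psi\|_n\pto0$. By the Cauchy--Schwarz inequality,
\[
\Big\|\frac1n\sum_{i=1}^n(\hat\psi_i\hat\psi_i'-\psi_i\psi_i')\Big\|\leq\|\hat\psi-\psi\|_n\big(\|\hat\psi-\psi\|_n+2\|\psi\|_n\big)\pto0 .
\]
The WLLN for $\psi_i\psi_i'$ and $\hat H\pto H$ complete the proof.
\end{proof}

\subsection*{Proposition \ref{P4}}
\begin{proof}
Note that $E[D_i^2]<\infty$. Let $C_i$ record which of the three dose ranges contains $D_i$. The variables $1,Z_i^1,Z_i^2$ form a basis for the functions of $C_i$, and $Z_i^3$ is orthogonal to every square integrable function of $D_i$. So $Q$ is nonsingular, and the projection of any such function on $Z_i$ is its conditional mean given $C_i$, which is bounded. In particular, $Z_i'\lambda$ and $\Pi'Z_i=(1,D_i^*)'$ are bounded, where $D_i^*=E[D_i\mid C_i]$. Since $D_i^*$ is not constant, Assumption \ref{A1} holds. By \eqref{short}, $\|\psi_i\|$ is at most a constant times $D_i$, so $E\|\psi_i\|^2<\infty$.

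Let $u_i=D_i-D_i^*$, so that $v_i=(0,u_i)'$. The slope in $\beta_0$ is $\rho_0=\mathrm{Cov}(D_i^*,Y_i)/\mathrm{Var}(D_i^*)$, which is positive because $D_i^*$ is largest where $Y_i=1$. Both $Y_i$ and the constant are among the instruments, so $r_i=-\rho_0u_i$. The second coordinate of the last term in \eqref{exact} is therefore $-\rho_0n^{-1/2}\bu'\bP\bu$. Projecting on the single instrument $Z_i^3$ gives
\[
\bu'\bP\bu\geq\frac{\big(\sum_i\varepsilon_iD_iu_i\big)^2}{\sum_iD_i^2}.
\]
Condition on the doses and on every sign except the one attached to the largest $|D_iu_i|$. At least one value of the remaining sign makes $|\sum_i\varepsilon_iD_iu_i|\geq\max_i|D_iu_i|$, so this inequality has probability at least $1/2$. Moreover,
\[
P\Big(\max_{i\leq n}D_i\leq n^{2/5}\Big)=(1-n^{-9/10})^n\to0 .
\]
As $D_i^*$ is bounded, with probability tending to one we have $\max_i|D_iu_i|\geq n^{4/5}/2$, and also $\sum_iD_i^2\leq2nE[D_1^2]$ by the WLLN. Hence
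\[
n^{-1/2}\bu'\bP\bu\geq\frac{n^{1/10}}{8E[D_1^2]}
\]
with probability at least $1/2-o(1)$. In \eqref{exact}, $\hat H$ and $n^{-1/2}\sum_i\psi_i$ are bounded in probability and the last term is not. So $\sqrt n(\hat\beta-\beta_0)$ is not bounded in probability.
\end{proof}

\small
\section*{References}
\begin{enumerate}[leftmargin=0in]
\item[] Ding, R. and Yap, L. (2026). IV inference robust to weak identification and treatment effect heterogeneity. arXiv:2612.42488.
\item[] Evdokimov, K. S. and Koles\'{a}r, M. (2018). Inference in instrumental variables analysis with heterogeneous treatment effects. Working paper, Princeton University.
\item[] Hall, A. R. and Inoue, A. (2003). The large sample behaviour of the generalized method of moments estimator in misspecified models. Journal of Econometrics, 114(2), 361--394.
\item[] Hwang, J., Kang, B., and Lee, S. (2020). A doubly corrected robust variance estimator for linear GMM. arXiv:1908.07821.
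\item[] Imbens, G. W. and Angrist, J. D. (1994). Identification and estimation of local average treatment effects. Econometrica, 62(2), 467--475.
\item[] Lee, S. (2018). A consistent variance estimator for 2SLS when instruments identify different LATEs. Journal of Business \& Economic Statistics, 36(3), 400--410. arXiv:1806.01457.
\item[] Maasoumi, E. and Phillips, P. C. B. (1982). On the behavior of inconsistent instrumental variable estimators. Journal of Econometrics, 19, 183--201.
\item[] Nagar, A. L. (1959). The bias and moment matrix of the general $k$-class estimators of the parameters in simultaneous equations. Econometrica, 27(4), 575--595.
\item[] Newey, W. K. and McFadden, D. (1994). Large sample estimation and hypothesis testing. Handbook of Econometrics, 4, 2111--2245.
\end{enumerate}

\end{document}
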